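# Orthogonal Selection: Optimal One-Pass Learning of Linear Separators from a Bounded Number of Stored Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard-margin support vector machine classifies its entire training set correctly, but training it requires repeated access to the data. We study what is possible when $n$ examples in $\mathbb R^d$ arrive once, in an arbitrary order, and memory is limited. We show that the problem has a critical margin,
$$\gamma_*=\tfrac12e^{-3/4}\approx0.236 .$$
Above $\gamma_*$, storing a bounded number of examples suffices to find a separating hyperplane with probability bounded away from zero. Below $\gamma_*$, every learner that does so needs $\Omega(\min\{n,e^{cd}\})$ bits. We also give an explicit formula for the best margin attainable in this sense.

We then treat every prescribed success probability. One deterministic rule, which stores a number of examples independent of $n$ and $d$, matches *every* learner with subexponential memory up to an arbitrarily small loss. Finally, we extend this optimality to neural networks with a first layer of bounded width and to arbitrary Lipschitz losses.

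## 1 Introduction

Large-margin classifiers are easy to learn from a stream when a few errors are acceptable. The perceptron makes a bounded number of mistakes, and a small random subsample determines a hyperplane that is correct on most of the data. Neither method guarantees that the final hyperplane is correct on all the examples it has seen. An example that was safely classified on arrival may be misclassified after later updates, when it is no longer available. This raises the question:

> *What margin on the whole training set can be reached in one pass, and what must be remembered to reach it?*

Rai, Daumé and Venkatasubramanian [16] proposed a one-pass support vector machine (SVM) based on the minimum enclosing ball. They asked for the best guarantee possible in a single pass, and whether richer summaries than a ball can be used. Their guarantee concerns the *radius* of the ball. For the radius, the best approximation ratio was confined to $[1.207,1.22]$ in [1, 5], and the gap was recently closed in [14]. See also [10], and [15] for an application to SVMs.

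These results do not determine what the *classifier* can achieve. For unit-norm data with margin $\gamma$, the optimal radius is $\sqrt{1-\gamma^2}$. A radius guarantee alone ensures separation only if the approximate radius is below $1$, which requires $\gamma>0.56$.

On the negative side, Dagan, Kur and Shamir [7] proved that finding a separator takes $\Omega(d^2)$ bits when the margin is of order $d^{-1/2}$. They also described a learner that separates all $n$ examples with $\tilde O(n/\gamma^2)$ bits. Çekirge, Gay and Woodruff [4] proved exponential lower bounds for approximating the SVM objective to high accuracy. To our knowledge, the literature leaves open both the best one-pass margin and the best summary when $\gamma$ is a constant.

### 1.1 Contributions

- We give a one-pass learner that makes orthogonal updates with guessed coefficients and reweights them at the end. We also give a deterministic rule for selecting a bounded number of examples. (§3)
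- We determine the best margin $m(\gamma)$ that subexponential memory can reach with probability bounded away from zero. It is positive exactly when $\gamma>\gamma_*$. (§4.1)
- We prove that the selection rule is optimal at every success probability. For success probability close to one, we give an explicit optimal learner and a variational formula for its margin. (§4.2–4.3)
- We extend the optimality of the same rule to neural networks and general losses. (§5)

Two limitations should be stated. First, we do not have a closed form for the critical margin at a prescribed success probability such as $2/3$. We identify an optimal summary there and show that the critical margin lies between $\gamma_*$ and $(1+e^2)^{-1/2}\approx0.345$. Second, the number of examples kept by the deterministic rule is bounded by a very large constant.

### 1.2 Connections to Related Notions

In *continual learning*, a stored subset of the data is called a replay buffer, and exact optimality can require perfect memory [11]. For the models considered here, our results show that a bounded buffer is as good as any subexponential memory. This parallels the theorem that turnstile streaming algorithms can be replaced by linear sketches [12]. Streaming *soft-margin* SVMs [2] concern an average loss, for which subsampling is available. Our criterion is the worst loss over the stream.

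## 2 Preliminaries

### 2.1 One-Pass Separation

An example $(x,y)$ has $\|x\|\le1$ and $y\in\{\pm1\}$, and we write $z=yx$. The *margin* of $w\neq0$ on a stream is $\min_z\langle w,z\rangle/\|w\|$. The vector $w$ *separates* the stream if this number is positive. A set of vectors *has margin $\gamma$* if some $w$ has margin at least $\gamma$ on it. The learner is given $\gamma$.

A *one-pass learner with $s$ bits* keeps one of $2^s$ states between examples. Its transitions and its output are arbitrary measurable functions. They may depend on the time and on a random seed that is not charged to memory.

Our algorithms store examples. Rounding each coordinate toward zero to $O(\log(d/\varepsilon))$ bits changes all margins by at most $\varepsilon$. Thus a bounded number of examples costs $O(d\log d)$ bits.

### 2.2 Orthogonal Updates

Let $u_1,u_2,\dots$ be the Gram–Schmidt basis of a sequence of selected examples. Let $P_j$ project onto the span of $u_1,\dots,u_j$. The update $w_j=w_{j-1}+\xi_ju_j$ can give the $j$-th example any prescribed score without changing the scores of the earlier ones. This is the update of Min, Cho and Azizan [13], which builds on orthogonal gradient descent [9]. They show that, started at zero, it produces the minimum-norm interpolator. In particular, prescribing the scores of a vector $w^*$ gives $\xi_j=\langle w^*,u_j\rangle$ and $w_j=P_jw^*$.

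Orthogonal increments let us compute with functions of one variable. Suppose $0=w_0,w_1,\dots,w_{J+1}$ have orthogonal increments and $\|w_{J+1}\|=1$. Put $T=\gamma^{-2}$ and $t_j=\|w_j\|^2/\gamma^2$. For $g\in L^2[0,T]$, let $\bar g_j$ be its average on $(t_{j-1},t_j]$, and let $\mathbf 1_t$ be the indicator of $[0,t]$. Omitting zero increments, the linear map
$$\Psi g=\frac1\gamma\sum_{j=1}^{J+1}\bar g_j\,(w_j-w_{j-1})\quad\text{satisfies}\quad\Psi\mathbf 1_{t_j}=w_j/\gamma,\qquad\|\Psi g\|\le\|g\|.\tag{1}$$
The inequality follows from orthogonality and Jensen's inequality.

## 3 Orthogonal Selection

Our first algorithm has two components: orthogonal updates that track an unknown separator, and a final reweighting of those updates. We describe the weights first. We then give a second algorithm, which selects examples without guessing.

### 3.1 The Weights

For $0<\gamma<1$ and $q>-1/2$, define
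$$T=\gamma^{-2},\qquad\kappa=\frac1{\gamma\sqrt{1+2q}},\qquad a=\frac{e^{1+q}}{\kappa},\qquad h=q\kappa,$$
and
$$\mu(\gamma,q)=\frac{a-h}{\sqrt{(a-h)^2+(T-1)(1+a^2)}},\qquad m(\gamma)=\max\Big\{0,\ \min_{0\le q\le1/2}\mu(\gamma,q)\Big\}.\tag{2}$$
The function $m$ is continuous.

Let $\zeta(t)=\sqrt{(t-1)/(T-t)}$ on $(1,T)$. Define $t_0<b$ by $\zeta(t_0)=1/\kappa$ and $\zeta(b)=a$. As $q$ increases, $a$ increases from $0$ to $\infty$, so each $b\in(1,T)$ corresponds to exactly one $q$. The weight function for $(\gamma,b)$ is
$$f(t)=\begin{cases}a+\frac12(\kappa-\kappa^{-1}),&0\le t\le t_0,\\[2pt] a+\frac12\big(\zeta(t)^{-1}-\zeta(t)\big),&t_0<t\le b,\\[2pt] 0,&b<t\le T.\end{cases}\tag{3}$$
The following lemma is used in both the upper and the lower bound; see Appendix A for a proof.

**Lemma 3.1.** *For $1<t\le b$, write $\zeta=\zeta(t)$ and*
$$\Delta_t=(\zeta+\zeta^{-1})\mathbf 1_t+(a-\zeta)\mathbf 1_T-f .$$

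1. *$\|f\|^2=(a-h)^2+(T-1)(1+a^2)$.*
2. *$h+\zeta^{-1}>0$ and $\|\Delta_t\|\le h+\zeta^{-1}$.*
3. *If $t\ge t_0$, then $\|\Delta_t\|=\langle\Delta_t,\mathbf 1_t\rangle=\langle\Delta_t,\mathbf 1_T\rangle=h+\zeta^{-1}$.*
4. *$m(\gamma)>0$ if and only if $\gamma>\gamma_*$. If $\gamma\ge\gamma_*$, then $m(\gamma)=\min_{q>-1/2}\mu(\gamma,q)$, and the minimum is attained in $[0,1/2]$.*

### 3.2 Updates with Guessed Coefficients

The labels do not reveal the scores of a separator $w^*$, so Algorithm 1 guesses them. It updates only when the current score of an example is too small. If the guesses are correct, each update captures a fixed part of $\|w^*\|^2$, so there are few guesses.

---

**Algorithm 1.** Orthogonal selection with guessing

**Input:** a stream, $\gamma$, and an integer $L$. Put $\eta=L^{-1/2}$ and $\gamma'=\gamma-2\eta$.

1. Set $w\leftarrow0$ and $J\leftarrow0$.
2. For each arriving $z$ with $\langle w,z\rangle\le\gamma'$:
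   - Set $r\leftarrow z-P_Jz$. Abort if $r=0$ or $J=L$.
   - Set $J\leftarrow J+1$ and $u_J\leftarrow r/\|r\|$.
   - Draw $\xi_J$ uniformly from $\{1/L,2/L,\dots,1\}$.
   - Set $w\leftarrow w+\xi_Ju_J$ and $t_J\leftarrow\|w\|^2/\gamma'^2$.
3. Abort unless $1<t_J<\gamma'^{-2}$.
4. Let $f$ be the function (3) for $(\gamma',b=t_J)$. Output $\sum_{j\le J}\bar f_j\xi_ju_j$, where $\bar f_1,\bar f_2,\dots$ are the averages of $f$ on $(0,t_1],(t_1,t_2],\dots$

---

**Remark 3.1.** With correct guesses, each example has a large score under two vectors: one of the iterates, and $w^*$. The weights use both facts. They vanish beyond $b$ because the learner does not know the component of $w^*$ outside the selected span.

### 3.3 Selection without Guessing

We state the second rule for examples with labels in a finite set $\mathcal Y$. For separation, it is applied to the vectors $z$ with a single common label.

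Let $v_1,\dots,v_M$ be the examples stored so far. Let $P_j$ project onto the span of the first $j$ of them, with $P_0=0$. Again put $\eta=L^{-1/2}$. An example $(x,y)$ is *redundant* if there are indices $0=i_0<i_1<\dots<i_{L^2}\le M$ such that each $v_{i_l}$ has label $y$ and
$$\|P_{i_{l-1}}(x-v_{i_l})\|\le\eta\qquad(l=1,\dots,L^2).\tag{4}$$
A redundant example stays redundant as more examples are stored.

---

**Algorithm 2.** Deterministic orthogonal selection

1. Store each arriving example unless it is redundant.
2. *(Output step for separation.)* Let $Z$ consist of the stored vectors, together with all redundant vectors $z$ in the unit ball for which $\{v_1,\dots,v_M,z\}$ has margin $\gamma$. Output the minimum-norm point of $\operatorname{conv}Z$.

---

The next lemma bounds the memory. It also shows that a suitable projection of each discarded example behaves like some stored example under any $k$ linear measurements. See Appendix B for a proof.

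**Lemma 3.2.** *Step 1 stores at most $M_0(L,|\mathcal Y|)<\infty$ examples, in any dimension. For each redundant $(x,y)$ there are indices $j<i$ with the following properties.*

1. *The example $v_i$ has label $y$, and $\|P_j(x-v_i)\|\le\eta$.*
2. *For every matrix $W$ with $k$ columns of norm at most $1$, some stored $v$ with label $y$ satisfies $\|W^\top(v-P_jx)\|\le3\sqrt k\,\eta$.*

## 4 Theoretical Results

### 4.1 The Optimal Margin

We begin with the guarantee of Algorithm 1; see Appendix C for a proof.

**Theorem 4.1.** *Let $\gamma'=\gamma-2L^{-1/2}>\gamma_*$. On every stream with margin $\gamma$, Algorithm 1 stores at most $L$ vectors. With probability at least $L^{-L}$, its output has margin at least $m(\gamma')$.*

Running all guesses in parallel gives a deterministic list of at most $L^L$ hyperplanes, one of which has this margin. No learner with subexponential memory does better; see Appendix E for a proof.

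**Theorem 4.2.** *Fix $\gamma\in(0,1)$, $p>0$, and one of the following goals:*

- *(a) $\gamma<\gamma_*$, and the output must separate the stream;*
- *(b) $\gamma\ge\gamma_*$, and the output must have margin at least a fixed $\mu>m(\gamma)$.*

*There is $c>0$ such that the following holds for all $n,d\ge1/c$. A one-pass learner that reaches the goal with probability at least $p$, on every stream in $\mathbb R^d$ with margin $\gamma$ and length at most $n$, uses at least $c\min\{n,e^{cd}\}$ bits.*

Since $p$ is arbitrary, Theorem 4.2 also applies to lists of any fixed size. Together, the theorems show that $m(\gamma)$ is the exact limit for one pass. Evaluating (2) gives the following rounded values.

| $\gamma$ | $\gamma_*$ | 0.25 | 0.3 | 0.4 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|---|---|
| $m(\gamma)$ | 0 | 0.023 | 0.104 | 0.252 | 0.389 | 0.643 | 0.883 |

**Remark 4.1.** For constant $\gamma<\gamma_*$ and $n\le e^{cd}$, Theorem 4.2 shows that the $\tilde O(n/\gamma^2)$-bit learner of [7] is optimal up to logarithmic factors.

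### 4.2 Optimality at Every Success Probability

A learner cannot directly test its candidates on examples it has discarded, so the usual amplification by repetition is unavailable. Nevertheless, one summary serves for all success probabilities. The following is a special case of Theorem 5.1.

**Theorem 4.3.** *For every $\varepsilon\in(0,1)$ there are $L,C,c>0$ with the following property. Suppose that, in some dimension $D\ge C$, a one-pass learner with at most $e^{cD}$ bits reaches margin $\mu>\varepsilon$ with probability at least $p$ on all streams with margin $\gamma$.*

*Then, in every dimension, a randomized function of the examples stored by Algorithm 2 reaches margin $\mu-\varepsilon$ with probability at least $p-\varepsilon$ on all streams with margin $\gamma+\varepsilon$.*

### 4.3 The Optimal Deterministic Learner

For success probability close to one, Step 2 of Algorithm 2 is an optimal output rule. Consider vectors $x_1,\dots,x_J$ in the unit ball of a Euclidean space and subspaces $V_1\subseteq\dots\subseteq V_J$ with projectors $P_j$. We call this a *$\gamma$-configuration* if, for each $j$, the set $\{P_1x_1,\dots,P_Jx_J,x_j\}$ has margin $\gamma$. Define
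$$m_1(\gamma)=\inf\ \operatorname{dist}\big(0,\operatorname{conv}\{x_1,\dots,x_J\}\big),$$
where the infimum is over all $\gamma$-configurations. See Appendix F for a proof of the following.

**Theorem 4.4.**

1. *On every stream with margin $\gamma>3\eta$, Algorithm 2 reaches margin at least $m_1(\gamma-3\eta)$, provided this number is positive.*
2. *If $\gamma_1>\gamma$ and $\mu>m_1(\gamma_1)$, there is $p<1$ for which the memory bound of Theorem 4.2 holds for the goal of margin $\mu$.*
3. *$m_1(\gamma)>0$ whenever $\gamma>(1+e^2)^{-1/2}$.*

## 5 Extension to Neural Networks

Step 1 of Algorithm 2 refers to neither the margin nor the model. Its optimality extends accordingly.

Let the inputs lie in the unit ball and the labels in a finite set $\mathcal Y$. A predictor is a pair $(W,\theta)$, where $W$ has $k$ columns of norm at most $1$ and $\theta$ ranges over an arbitrary parameter set. Its loss on $(x,y)$ is $\ell_\theta(W^\top x,y)$, and we assume that each $\ell_\theta(\cdot,y)$ is $1$-Lipschitz. Here $W$ is the first layer of a network and $\theta$ describes the remaining layers. No convexity is required.

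A learner is *$(\alpha,\beta,p)$-good* if the following holds on every stream for which some predictor has all losses at most $\alpha$: with probability at least $p$, it outputs a predictor with all losses at most $\beta$. See Appendix G for a proof of the following.

**Theorem 5.1.** *For every $k$, $|\mathcal Y|$ and $\varepsilon\in(0,1)$, there are $L,C,c>0$ such that the following holds for every loss as above. Suppose that, in some dimension $D\ge C$, an $(\alpha+\varepsilon,\beta,p)$-good one-pass learner uses at most $e^{cD}$ bits.*

*Then, in every dimension, Step 1 of Algorithm 2 followed by a randomized function of the stored examples is $(\alpha,\beta+\varepsilon,p-\varepsilon)$-good.*

Taking $k=1$ and the loss $-\langle w,z\rangle$ gives Theorem 4.3. In general, the theorem gives a dichotomy. Up to an arbitrarily small slack, each guarantee either can be met with a bounded number of stored examples or requires $e^{\Omega(d)}$ bits. The construction uses only inner products, so it also applies to kernel models.

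## 6 Conclusion

We determined the best margin that a one-pass learner with subexponential memory can reach with nonvanishing probability, and found the critical margin $\frac12e^{-3/4}$. We also showed that one bounded replay buffer is optimal at every success probability, for all Lipschitz models with a first layer of bounded width.

It remains open to evaluate $m_1$ in closed form. Our bound on the size of the buffer comes from a compactness argument, and it would be useful to know its true dependence on $\varepsilon$.

## A Proof of Lemma 3.1

Let $R(t)=\sqrt{(t-1)(T-t)}$. This function is concave, and
$$R=(t-1)/\zeta=(T-t)\zeta,\qquad R'=\tfrac12(\zeta^{-1}-\zeta),\qquad(\zeta+\zeta^{-1})R=T-1 .$$
Put $\varphi=f-a\mathbf 1_T$ and $\Phi(t)=\int_0^t\varphi$. Since $T=\kappa^2(1+2q)$ and $t_0=(T+\kappa^2)/(1+\kappa^2)$,
$$R(t_0)-t_0R'(t_0)=\frac{T-\kappa^2}{2\kappa}=h .$$
Thus, on $[0,t_0]$, the graph of $\Phi$ is the tangent to $R-h$ at $t_0$. It follows that
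$$\Phi\ge R-h\ \text{ on }[1,b],\qquad\Phi=R-h\ \text{ on }[t_0,b],\qquad\Phi(T)=R(b)-h-a(T-b)=-h .$$

Next, $1+R'^2=\frac{T-1}2(\ln\zeta)'$ and $a^2(T-b)=b-1$. Therefore
$$\begin{aligned}\|\varphi\|^2&=\int_0^b(1+\varphi^2)-1=\frac{t_0(\kappa+\kappa^{-1})^2}4+\frac{T-1}2\ln(a\kappa)-1\\&=\frac{(1+q)(1+\kappa^2)}2+\frac{(1+q)(T-1)}2-1=T-1+h^2 .\end{aligned}$$
Part 1 follows from $\|f\|^2=\|\varphi\|^2+2a\Phi(T)+a^2T$.

For part 2, note that $h+\zeta^{-1}\ge h+a^{-1}=(1+qe^{1+q})/a>0$. Writing $\Delta_t=\zeta^{-1}\mathbf 1_t-\zeta(\mathbf 1_T-\mathbf 1_t)-\varphi$ and expanding,
$$\|\Delta_t\|^2=\|\varphi\|^2+\zeta^{-2}+(T-1)-2(\zeta+\zeta^{-1})\Phi(t)-2\zeta h\le(h+\zeta^{-1})^2 .$$
Equality holds for $t\ge t_0$. For such $t$ we also have
$$\langle\Delta_t,\mathbf 1_t\rangle=t/\zeta-R+h=h+\zeta^{-1},\qquad\langle\Delta_t,\mathbf 1_T-\mathbf 1_t\rangle=-\zeta(T-t)+R=0 .$$
This proves part 3.

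For part 4, $a>h$ is equivalent to $\gamma^2>qe^{-1-q}/(1+2q)$. For $q>0$, the right side has logarithmic derivative $(1-2q)(1+q)/(q(1+2q))$. Its maximum is therefore at $q=1/2$, where it equals $\gamma_*^2$.

It remains to locate the minimum of $\mu(\gamma,\cdot)$, which is an increasing function of $F=(a-h)/\sqrt{1+a^2}$. Differentiating in $q$ gives $a'=2a\frac{1+q}{1+2q}$ and $h'=\kappa\frac{1+q}{1+2q}$. Hence $F'$ has the sign of
$$a^2\big(2-(1-2q)e^{1+q}\big)-e^{1+q}.$$
For $-1/2<q\le0$ this is negative, because $(1-2q)e^{1+q}\ge e$. For $q\ge1/2$ and $\gamma\ge\gamma_*$, it is at least
$$2a^2-e^{1+q}\ge e^{1+q}(4\gamma^2e^{3/2}-1)\ge0 .$$
So the minimum is attained in $[0,1/2]$. ∎

## B Proof of Lemma 3.2

The size bound uses a tree in the manner of Erdős and Rado [8]. The root has one slot for each label. The node $v_i$ has $\lceil(5/\eta)^i\rceil$ slots. These correspond to the cells, possibly empty, of a partition of the unit ball of $\operatorname{span}(v_1,\dots,v_i)$ into sets of diameter at most $\eta$.

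A newly stored $x$ first follows its label. At a node $v_i$, it follows the cell containing $P_ix$. It occupies the first empty slot it reaches. If it passed through $L^2$ stored nodes, these would satisfy (4), and $x$ would have been redundant. So the tree has depth at most $L^2$.

Let $n_l$ be the number of empty slots at depth $l\le L^2$. An insertion at depth $l$ decreases $n_l$ and can increase only $n_{l+1}$. The vector $(n_1,\dots,n_{L^2})$ thus decreases lexicographically, so every sequence of insertions is finite. This vector is determined by the sequence of insertion depths, and each depth has at most $L^2$ possible values. König's lemma now gives a bound $M_0(L,|\mathcal Y|)$ on the number of insertions.

Now let $x$ satisfy (4). The $L$ vectors $(P_{i_{l+L}}-P_{i_l})x$, for $l=0,L,\dots,L^2-L$, are orthogonal, and their squared norms sum to at most $1$. Fix $l$ for which the norm is at most $\eta$. Put $j=i_l$ and $i=i_{l+1}$. Part 1 is then (4).

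For $l<l'\le l+L$, let $r_{l'}=(I-P_{i_{l'-1}})v_{i_{l'}}$. By (4) and the choice of $l$,
$$\|v_{i_{l'}}-r_{l'}-P_jx\|\le2\eta .$$
The vectors $r_{l'}$ are orthogonal and have norm at most $1$. Bessel's inequality gives $\sum_{l'}\|W^\top r_{l'}\|^2\le k$. Hence some $l'$ has $\|W^\top r_{l'}\|\le\sqrt k\,\eta$, and $v=v_{i_{l'}}$ proves part 2. ∎

## C Proof of Theorem 4.1

We follow the run whose guesses agree with a fixed comparator, as in the expert construction of [3]. Let $w^*$ be a unit vector with margin at least $\gamma$. Call $\xi_j$ *correct* if it is the largest multiple of $1/L$ strictly below $\langle w^*,u_j\rangle$.

After $j\le L$ correct guesses, $\|w_j-P_jw^*\|\le\sqrt j/L\le\eta$. If $z$ then causes an update, we have $\langle P_jw^*,z\rangle\le\gamma-\eta$, and so $\langle w^*,z-P_jz\rangle\ge\eta$. The residual is therefore nonzero, and $\langle w^*,u_{j+1}\rangle\ge\eta>1/L$. Thus a correct guess is available, and Bessel's inequality gives $j+1\le L$. All guesses are correct with probability at least $L^{-L}$. Assume that they are.

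Every example $z$ satisfies $\langle w_j,z\rangle>\gamma'$ for some $j$. This is immediate if $z$ causes no update. If $z$ causes update $j$, then $P_jz=z$, so $\langle w_j,z\rangle\ge\gamma-\eta$. In either case $t_j>1$. Strict rounding gives $\|w_J\|<1$, so the algorithm does not abort.

The vector $w_J+(I-P_J)w^*$ has norm at most $1$ and lies within $\eta$ of $w^*$. Pad it with one extra coordinate to obtain a unit vector $w_{J+1}$. Then $w_0,\dots,w_{J+1}$ have orthogonal increments, and $\langle w_{J+1},z\rangle>\gamma'$ for every example.

Apply (1) and Lemma 3.1 with $\gamma'$ and $b=t_J$. Since $f$ vanishes beyond $b$, the output is $\gamma'\Psi f$. Given $z$, choose $j$ as above and put $\zeta=\zeta(t_j)\le a$. Then
$$\langle\Psi f,z\rangle\ge(\zeta+\zeta^{-1})+(a-\zeta)-\|\Delta_{t_j}\|\ge a-h>0 .$$
As $\|\Psi f\|\le\|f\|$, the margin is at least $\mu(\gamma',q)\ge m(\gamma')$. ∎

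## D Hiding Examples among Decoys

The remaining proofs use one construction. Hiding a point among nearly orthogonal points goes back to [1]. Chains of such indexing problems appear in [6] and, for enclosing balls, in [14].

Let $H$ be a Euclidean space of dimension at most $D/2$. Let $V_1\subseteq\dots\subseteq V_J\subseteq V\subseteq H$, with projectors $P_j$ onto $V_j$. Let $x_1,\dots,x_J$ be labeled points in the unit ball of $H$. Draw a uniformly random linear isometry $Q:H\to\mathbb R^D$.

The *null stream* has $J$ blocks. Block $j$ consists of $N$ *decoys*
$$QP_jx_j+\|x_j-P_jx_j\|\,g,$$
each with the label of $x_j$. The vectors $g$ are drawn independently and uniformly from the unit sphere of $(QV_j)^\perp$. A *planted stream* is obtained by fixing a set of blocks and, in each such block $j$, replacing a uniformly chosen decoy by $Qx_j$.

**Lemma D.1.**

1. *For a learner with $s$ bits, the laws of $(Q,\text{output})$ on the null stream and on a planted stream differ by at most $J\sqrt{s/N}$ in total variation.*
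2. *Fix $w\in H$ with $\|w\|\le1$. With probability at least $1-2JNe^{-\rho^2D/4}$, every decoy in every block $j$ has inner product with $Qw$ within $\rho$ of $\langle w,P_jx_j\rangle$.*
3. *On the null stream, given $Q|_V$ and the output, the restriction of $Q$ to $V^\perp$ is a uniformly random isometry into $(QV)^\perp$.*

*Proof.* A uniform unit vector $g$ in dimension at least $D/2$ satisfies
$$\Pr\big(|\langle g,v\rangle|>\rho\big)\le2e^{-\rho^2D/4}\qquad\text{for }\|v\|\le1.\tag{5}$$
A union bound gives part 2. Part 3 holds because the null stream depends on $Q$ only through $Q|_V$.

For part 1, remove the planted points one at a time, starting with the earliest. Consider the removal in block $j$. Condition on the seed, on $Q|_{V_j}$, and on the earlier blocks, which now contain only decoys. Under this conditioning, $Qx_j$ has the law of a decoy. Hence the examples $X_1,\dots,X_N$ of the planted block are i.i.d. and independent of the planted position $\iota$.

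Let $\sigma$ be the state after the block. It depends on $Q$ only through $X_\iota$. In mutual information,
$$I(\sigma;Q)\le I(\sigma;X_\iota\mid\iota)=\frac1N\sum_{i=1}^NI(\sigma;X_i)\le\frac{s\ln2}N .$$
Without the planted point, $\sigma$ has the same law and is independent of $Q$. By Pinsker's inequality, the removal changes the law of $(\sigma,Q)$ by at most $\sqrt{s/N}$. The rest of the run is the same random function of $\sigma$, $Q$ and the seed in both cases. Summing over the blocks proves part 1. ∎

## E Proof of Theorem 4.2

We plant the points at which Lemma 3.1 is tight. Contact points of an extremal chain are used similarly in [14]. Here the planted stream must itself keep margin $\gamma$. We arrange this through a direction $u$ that the decoys never reveal.

**The points.** Fix $\gamma_1\in[\gamma_*,1)$ and $q\in[0,1/2]$ with $\mu(\gamma_1,q)=m(\gamma_1)$, and use the notation of §3.1 for these values. For $t_0\le t\le b$, put $\psi_t=\Delta_t/(h+\zeta(t)^{-1})$. Put $w^*=\gamma_1\mathbf 1_T$. By Lemma 3.1, these are unit vectors, and
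$$\langle\gamma_1\mathbf 1_t,\psi_t\rangle=\langle w^*,\psi_t\rangle=\gamma_1,\qquad\langle f,\psi_t\rangle=a-h.\tag{6}$$

Parametrize $[t_0,b]$ by $\zeta\in[\kappa^{-1},a]$. Let $\nu_0$ be the measure $d\zeta/(2\zeta)$ plus an atom at $\zeta=a$ of mass
$$\lambda=\frac12-\frac{aq+\kappa^{-1}}{2(a+a^{-1})}.$$
This mass is positive, since $aq+\kappa^{-1}=a(q+e^{-1-q})<a$. Also, $\int(a-\zeta)\,d\nu_0=(aq+\kappa^{-1})/2$.

For $\tau<b$, put $\bar\zeta=\zeta(\max\{\tau,t_0\})$. The function $\int(\Delta_t+f)\,d\nu_0$ takes at $\tau$ the value
$$\frac{a-a^{-1}+\bar\zeta^{-1}-\bar\zeta}2+\lambda(a+a^{-1})+\frac{aq+\kappa^{-1}}2=f(\tau).$$
So $\int\Delta_t\,d\nu_0$ is a multiple of $f$ on $[0,b]$. Let $\nu$ be the probability measure proportional to $(h+\zeta^{-1})\nu_0$. The restriction of $\int\psi_t\,d\nu$ to $[0,b]$ is then also a multiple of $f$. By (6), its norm is $(a-h)/\|f\|=m(\gamma_1)$.

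Given $\rho>0$, take $J=\lceil\rho^{-2}\rceil$. The average of $J$ independent samples of $\psi_t$ has mean squared error at most $\rho^2$. Hence there are $t_1\le\dots\le t_J$ such that $\bar\psi=\frac1J\sum_j\psi_{t_j}$ satisfies
$$\|\bar\psi\,\mathbf 1_b\|\le m(\gamma_1)+\rho.\tag{7}$$
Define
$$V_j=\operatorname{span}\{\mathbf 1_{t_1},\dots,\mathbf 1_{t_j}\},\qquad V=V_J+\operatorname{span}\{\mathbf 1_b,\psi_{t_1}\mathbf 1_b,\dots,\psi_{t_J}\mathbf 1_b\}.$$
Let $u$ be the unit vector along $\mathbf 1_T-\mathbf 1_b$. Then $w^*$ and all $\psi_{t_j}$ lie in $V\oplus\mathbb Ru$, and $P_jw^*=\gamma_1\mathbf 1_{t_j}$.

In both cases below, we take $D=d$ and plant in every block. We normalize the output $\hat w$ and put $v=Q^\top\hat w$.

**Goal (b).** Choose $\gamma_1>\gamma$ and $\rho$ such that $\gamma_1-\rho\ge\gamma$ and $m(\gamma_1)+2\rho<\mu$. Take $H=V\oplus\mathbb Ru$ and $x_j=\psi_{t_j}$. By (6), the planted stream has margin $\gamma$ on the event of Lemma D.1(2) for $w^*$.

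Success implies $\langle v,\bar\psi\rangle\ge\mu$. By (7), this forces $|\langle v,u\rangle|>\rho$. On the null stream, Lemma D.1(3) and (5) bound the probability of the latter event by $p/4$ for large $d$.

**Goal (a).** Take $\gamma_1=\gamma_*$, so that $m(\gamma_1)=0$. Choose $\rho$ with $\frac{\gamma_*-4\rho}{1+4\rho}-\rho\ge\gamma$. Let $H=V\oplus\mathbb Ru\oplus E$, where $\dim E=\lceil4(1+\rho^{-2})/p\rceil$.

For each $j$, and each $\omega$ in a finite $\frac12$-net of the unit sphere of $V\oplus E$, use one block with subspace $V_j$ and point
$$(\psi_{t_j}+4\rho\,\omega)/(1+4\rho).$$
Again, the planted stream has margin $\gamma$ on the event of Lemma D.1(2).

Let $v'$ be the projection of $v$ onto $V\oplus E$. Some $\omega$ has $\langle v,\omega\rangle\le-\|v'\|/2$. Separation therefore implies $\langle v,\psi_{t_j}\rangle>2\rho\|v'\|$ for every $j$. Averaging and using (7),
$$|\langle v,u\rangle|>\rho\|v'\|\ge\rho\|P_Ev\| .$$
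On the null stream, the projection of $v$ onto $\mathbb Ru\oplus E$ is spherically symmetric. By Markov's inequality, the displayed event has probability at most $(1+\rho^{-2})/(1+\dim E)\le p/4$.

**Conclusion.** In both cases, $\dim H$ and the number $J'$ of blocks are constants. Lemma D.1 gives
$$p\le\frac p4+J'\sqrt{s/N}+2J'Ne^{-\rho^2d/4}.$$
Take $N=\lfloor\min\{n,e^{\rho^2d/8}\}/J'\rfloor$. For large $n$ and $d$, we have $N\ge1$ and the last term is at most $p/4$. Hence $s\ge p^2N/(4J'^2)$. ∎

## F Proof of Theorem 4.4

**Part 1.** The set $Z$ is compact and contains the stream. The output is a convex combination of finitely many points of $Z$. Assign to each stored point among them the span of all stored points. Assign to each other point the range of the projector $P_j$ given by Lemma 3.2. Order the points by their subspaces.

For each of these points $z$, some unit vector $w$ has margin at least $\gamma$ on $z$ and on all stored points. By Lemma 3.2(2), $w$ has margin at least $\gamma-3\eta$ on all the projected points. We thus have a $(\gamma-3\eta)$-configuration, so the output has norm at least $m_1(\gamma-3\eta)$. A nonzero minimum-norm point of $\operatorname{conv}Z$ has margin on $Z$ equal to its norm.

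**Part 2.** Choose a $\gamma_1$-configuration whose convex hull is at distance less than $\mu$ from the origin. Put $p=1-\frac1{2J}$ and $\rho=\gamma_1-\gamma$. Apply Lemma D.1 with $V=H$ and $D=d$, planting only in block $j$. The planted stream has margin $\gamma$ except with probability $2JNe^{-\rho^2d/4}$. So, on the null stream, the normalized output satisfies
$$\Pr\big(\langle\hat w,Qx_j\rangle<\mu\big)\le\frac1{2J}+J\sqrt{s/N}+2JNe^{-\rho^2d/4}.$$
At least one of these $J$ events always occurs. Hence the last two terms sum to at least $\frac1{2J}$. Choose $N$ as in Appendix E to conclude.

**Part 3.** Since $m_1$ is nondecreasing, we may assume $2\le T<1+e^2$. Let $g(t)=\frac12\max\{t-1,1\}^{-1/2}$ on $[0,T]$. Then
$$\delta:=1-\|g\|^2=\tfrac12-\tfrac14\ln(T-1)>0 .$$
For $\lambda=2g(t)\le1$, direct expansion gives $\|g-\lambda\mathbf 1_t\|^2=\lambda^2-\delta$.

Given a $\gamma$-configuration, choose a unit vector $w$ with $\langle P_jw,x_j\rangle\ge\gamma$ for all $j$. Apply (1) to $P_1w,\dots,P_Jw,w$. Taking $t=t_j$ gives
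$$\langle\Psi g,x_j\rangle\ge\lambda-\sqrt{\lambda^2-\delta}\ge\delta/2 .$$
Since $\|\Psi g\|\le1$, we obtain $m_1(\gamma)\ge\delta/2$. ∎

## G Proof of Theorem 5.1

Choose $L$ so that $5\sqrt{k\eta}\le\varepsilon$. Put $c=\eta^2/16$ and $N=\lceil e^{2cD}\rceil$. Let $v_1,\dots,v_M$ be the stored examples and $V$ their span.

**The output rule.** Call a pair $(j,i)$ with $0\le j<i\le M$ *safe* if the following holds. For every $W$ with $k$ columns of norm at most $1$, some stored $v$ with the label of $v_i$ satisfies
$$\|W^\top(v-P_jv_i)\|\le4\sqrt k\,\eta .$$
By Lemma 3.2, each discarded $(x,y)$ has a safe pair such that $v_i$ has label $y$ and $\|P_j(x-v_i)\|\le\eta$.

Draw a uniformly random isometry $Q:V\to\mathbb R^D$. For each safe pair, in order of $j$, generate $\lceil(3/\eta)^{M+k}\rceil$ blocks of $N$ decoys
$$QP_jv_i+\sqrt{1-\|P_jv_i\|^2}\;g,$$
with the label of $v_i$. Here $g$ is a uniform unit vector orthogonal to $Q\operatorname{span}(v_1,\dots,v_j)$. Append one block of $N$ copies of each $Qv_i$, with its label.

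Run the given learner on this stream to obtain $(\hat W,\hat\theta)$. Output $(W,\hat\theta)$, where $W=(Q|_V)^\top\hat W$. The columns of $W$ lie in $V$ and have norm at most $1$. This rule uses only the stored examples. Its number $J$ of blocks is bounded in terms of $k$, $|\mathcal Y|$ and $\varepsilon$.

**Planting the discarded examples.** Suppose $(W^*,\theta^*)$ has all losses at most $\alpha$ on the original stream. Let $U$ be the span of $V$ and the columns of $W^*$. Put $H=U\oplus\mathbb Ru_0$, with a new unit vector $u_0$.

For each label, choose a maximal family of discarded examples whose projections onto $U$ are $\eta$-separated. Each family has at most $(3/\eta)^{M+k}$ members. So each representative $x$ can be assigned its own block of its safe pair $(j,i)$.

Put $r=P_Ux-P_jx$. Then $\|r\|^2\le1-\|P_jv_i\|^2+2\eta$. Shortening $r$ by at most $\sqrt{2\eta}$ and padding along $u_0$ gives a unit vector $x'\in H$ with
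$$P_jx'=P_jv_i,\qquad\|P_Ux'-P_Ux\|\le\eta+\sqrt{2\eta}.\tag{8}$$

Extend $Q$ uniformly to $H$. The stream generated by the output rule is then exactly a null stream of Appendix D, with the following points:

- an assigned block has the point $x'$;
- an unused block has the point $P_jv_i+\sqrt{1-\|P_jv_i\|^2}\,u_0$;
- a final block has the point $v_i$ and the subspace $V$.

Consider the stream planted in all assigned blocks.

**The planted stream satisfies the promise.** The predictor $(QW^*,\theta^*)$ has loss at most $\alpha$ on each $Qv_i$. By (8), it has loss at most $\alpha+\varepsilon$ on each $Qx'$. By safety and Lemma D.1(2), its loss on all decoys is at most $\alpha+5\sqrt k\,\eta\le\alpha+\varepsilon$, except with probability $2kJNe^{-\eta^2D/4}$.

**Transfer to the original stream.** By the learner's guarantee and Lemma D.1(1), its output on the null stream has loss at most $\beta$ on every $Qx'$ and every $Qv_i$ with probability at least
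$$p-2kJNe^{-\eta^2D/4}-Je^{-cD/2}.$$
By Lemma D.1(3) and (5), we also have $\|\hat W^\top Qx'-W^\top x'\|\le\sqrt k\,\eta$ for all $x'$, except with probability $2kJe^{-\eta^2D/4}$. Choose $C$ so that, for all $D\ge C$, we have $\dim H\le D/2$ and these three error terms sum to at most $\varepsilon$.

On the resulting event, $(W,\hat\theta)$ has loss at most $\beta$ on the stored examples. Every discarded $x$ has a point $x'$ with the same label and $\|P_Vx-P_Vx'\|\le2\eta+\sqrt{2\eta}$. Its loss is therefore at most
$$\beta+\sqrt k\,\big(3\eta+\sqrt{2\eta}\big)\le\beta+\varepsilon .\qquad∎$$
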